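# Local Adaptivity for an Arbitrary Curve Estimator via Block Thresholding: Exact Constants and the Global Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In equispaced Gaussian regression with known noise level, block thresholding attains the optimal global and local rates at once. We show that local adaptivity can be given to *any* estimator with no first-order loss in its maximum global risk. Block tests produce a band in $O(n)$ operations, and an arbitrary pilot estimator is clipped to this band.

For smoothness up to a fixed order $D$, the clipped estimator attains the exact constant for local adaptation at every interior point. Its mean integrated squared error exceeds that of the pilot by at most $Cn^{-2s/(2s+1)}(\log n)^{-\eta}$, with $\eta>0$, uniformly over classes of smoothness $s\le D$. These include Hölder balls, the classes of Hall, Kerkyacharian and Picard, and Besov balls with $1/p<s<D$. Hence one estimator can have both the exact global and the exact local constant. On Hölder balls of noninteger order, no method that attains the local rate uniformly in location and smoothness can reduce this cost, for all pilots, by more than a power of $\log n$. One version of the estimator also removes pure noise completely, with probability tending to 1. All results are asymptotic.

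**Keywords:** Block thresholding; Exact constant; Global adaptivity; Local adaptivity; Nonparametric regression; Oracle inequality.

**AMS Subject Classification:** Primary 62G08, Secondary 62G20.

## 1 Introduction

Suppose that a function $f$ on $(0,1]$ is observed with noise on a regular grid,
$$y_i=f(x_i)+\epsilon z_i,\qquad x_i=i/n,\quad i=1,\dots,n=2^J,\tag{1}$$
where $\epsilon$ is known and the $z_i$ are independent standard normal variables. An estimator $\hat f$ has a global risk $E\|\hat f-f\|_2^2$ and, at each point $x_0$, a local risk $E(\hat f(x_0)-f(x_0))^2$. For smoothness $\alpha$ the best global rate is $n^{-2\alpha/(2\alpha+1)}$. When $\alpha$ is unknown, the best local rate is $(\log n/n)^{2\alpha/(2\alpha+1)}$ (Lepski (1990), Brown and Low (1996)).

Building on Hall, Kerkyacharian and Picard (1999), Cai (1999a) showed that the two risks pull the length of a wavelet block in opposite directions. His estimator BlockShrink, with blocks of length $\log n$, attains both rates and removes pure noise. Cai (1999b), Cai and Low (2005) and Cai, Low and Zhao (2007) developed this simultaneous theory further, at the level of rates.

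Exact constants have been studied for one risk at a time. For the global risk, see Efromovich and Pinsker (1984), Nussbaum (1985), Golubev and Nussbaum (1992) and, for Besov bodies, Zhang (2005). For the local risk, see Lepski and Spokoiny (1997), Tsybakov (1998) and Klemelä and Tsybakov (2001). The two groups of estimators smooth by different amounts, and averaging them does not combine their merits. Schmidt-Hieber (2013), who obtained the adaptive rates on Hölder balls under all $L^p$ losses, asked whether there is a generic way to merge estimators that are optimal for two different losses.

We give such a method for the global and local risks. Instead of using blocks to decide which coefficients to keep, we use them to construct a band. Any pilot estimator $\tilde f$ is then clipped to the band. For smoothness at most a chosen integer $D$, the resulting estimator $\hat f$, called *BlockBand*, has the following properties.

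- Uniformly over all pilots, and over function classes of smoothness $s$ that include those of Cai (1999a),
$$E\|\hat f-f\|_2^2\le E\|\tilde f-f\|_2^2+Cn^{-2s/(2s+1)}(\log n)^{-\eta}.$$
- Whatever the pilot, the maximum local risk has the optimal adaptive rate and the optimal constant.
- With one choice of a tuning parameter, pure noise is estimated by zero with probability tending to 1.

With BlockShrink as the pilot, we keep the conclusions of Cai (1999a) and obtain the exact local constant, which BlockShrink misses. With an asymptotically minimax pilot, we obtain both exact constants. Our main contribution is the displayed inequality for a locally optimal estimator, together with a lower bound on its remainder. The local constants themselves are moduli of continuity of the kind found in the works cited above.

Several ingredients are borrowed. Selecting a resolution locally by testing is the method of Lepski (1990) and Lepski, Mammen and Spokoiny (1997). Thresholds that grow with the level appear in Delyon and Juditsky (1996), and blocks that span several levels in Cai and Low (2005). Undersmoothing a selected resolution is familiar from confidence intervals (Picard and Tribouley (2000)). Adaptive bands with honest coverage do not exist (Low (1997)), so, like Cai, Low and Ma (2014), we control only the amount by which $f$ leaves the band.

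Section 2 fixes notation and Section 3 gives lower bounds. Section 4 describes the block tests. The estimator and the main theorems are in Section 5, followed by examples in Section 6 and remarks in Section 7. Section 8 contains the proofs.

## 2 Wavelet Thresholding

### 2.1 Wavelets

We use a discrete form of the piecewise polynomial wavelets of Alpert (1993). Fix an integer $D\ge1$ and let $\mathcal P$ be the polynomials of degree less than $D$. Put $\sigma=\epsilon n^{-1/2}$ and $\xi_i=\epsilon z_i$.

Let $\mathcal D_j$ consist of the intervals $((k-1)2^{-j},k2^{-j}]$, $1\le k\le2^j$, and let $I_j(x)$ be the one containing $x$. For $I\in\mathcal D_j$, let $I^*$ be the union of $I$ and its neighbors in $\mathcal D_j$. For an interval $A$, put
$$\|u\|_A^2=n^{-1}\sum_{x_i\in A}u(x_i)^2,$$
and let $\Pi_Au\in\mathcal P$ be the least squares fit to $u$ in this norm. We write $\|u\|$ when $A=(0,1]$. The function $\Pi_ju$ equals $\Pi_Iu$ on each $I\in\mathcal D_j$.

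The detail of $u$ on $I\in\mathcal D_j$ and its standardized size are
$$\Delta_Iu=(\Pi_{j+1}u-\Pi_ju)1_I,\qquad X_I(u)=\|\Delta_Iu\|/\sigma.$$
The $\Delta_I$ are mutually orthogonal projections of rank $D$. For $D=1$ they give the Haar transform. Smoothness will be measured by
$$\omega_I(f)=\inf_{P\in\mathcal P}\ \sup_{I^*}|f-P|.$$

### 2.2 Thresholding Estimators

BlockShrink uses a compactly supported wavelet with $D$ vanishing moments. It keeps a block of $\log n$ empirical coefficients if their sum of squares exceeds $\lambda_*\sigma^2\log n$, where $\lambda_*=4.5052$, and discards it otherwise. One decision thus governs both risks.

Our construction exploits the gap between the two rates. A correction can be much larger than $n^{-\alpha/(2\alpha+1)}$ and still much smaller than $(\log n/n)^{\alpha/(2\alpha+1)}$. A band of such a width leaves the pilot enough room globally, while movement inside it is negligible locally.

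## 3 The Price of Local Adaptivity

### 3.1 Price in Local Risk

Let $0<\alpha\le D$, $M>0$, $0<\delta<1/2$ and $x_0\in[\delta,1-\delta]$. With $k$ the largest integer less than $\alpha$, the local Hölder class of Cai (1999a) is
$$\Lambda^\alpha(M,x_0,\delta)=\{f:\ |f^{(k)}(x)-f^{(k)}(x_0)|\le M|x-x_0|^{\alpha-k}\ \text{ for }|x-x_0|<\delta\}.$$
Other local classes can be treated at the same time.

**Definition 1.** A *shape of order $\alpha$* is a set $\mathcal G$ of Borel functions on $\mathbb R$, containing $0$, with the following properties.

- (G1) For some constant $C$, $|g(u)|\le C|u|^\alpha$ for all $g\in\mathcal G$ and all $u$.
- (G2) If $g\in\mathcal G$ and $h>0$, then $h^{-\alpha}g(h\,\cdot)\in\mathcal G$.
- (G3) Given $g_m\in\mathcal G$ and equispaced grids $\mathcal U_m$ of mesh $\tau_m\to0$, there are a subsequence and a $g\in\mathcal G$ such that $\tau_m\sum_{u\in\mathcal U_m}g_m(u)\zeta(u)\to\int g\zeta$ for all continuous $\zeta$ of compact support.

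Its *local class* $\mathcal F(x_0)$ consists of the $f$ with $f(x)=P_0(x)+Mg(x-x_0)$ for $|x-x_0|<\delta$, where $g\in\mathcal G$ and $P_0$ is a polynomial of degree less than $\alpha$.

Condition (G3) holds for $\{g:|g(u)|\le|u|^\alpha\}$, by vague compactness of measures. It also holds for any set of continuous functions that is compact under locally uniform convergence. This covers the Taylor remainders of ordinary Hölder classes, and of Sobolev classes of integer order $\beta$, for which $\alpha=\beta-1/2$.

Let $\mathcal G_\alpha$ be the set of $k$-fold integrals from $0$ of Borel functions $\gamma$ with $|\gamma(u)|\le|u|^{\alpha-k}$. It is of the first kind if $k=0$ and of the second kind if $k\ge1$. Its local class contains $\Lambda^\alpha(M,x_0,\delta)$. All results below also hold with $\mathcal F(x_0)=\Lambda^\alpha(M,x_0,\delta)$ and $\mathcal G=\mathcal G_\alpha$.

Put
$$\psi_n=M^{\frac1{2\alpha+1}}\Big(\frac{\epsilon^2\log n}{n}\Big)^{\frac{\alpha}{2\alpha+1}},\qquad \mathcal R_n(\hat f,x_0)=\psi_n^{-2}\sup_{f\in\mathcal F(x_0)}E(\hat f(x_0)-f(x_0))^2.$$
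In the spirit of Donoho and Liu (1991), define
$$c(\mathcal G)=\sup\{|Q(0)|:\ g\in\mathcal G,\ Q\in\mathcal P,\ \|g-Q\|_{L_2(\mathbb R)}\le1\}.\tag{2}$$
By (G1), this is finite and only polynomials of degree at most $\alpha$ occur. By (G2), replacing the bound $1$ by $v>0$ multiplies the supremum by $v^{2\alpha/(2\alpha+1)}$. For $0\le\rho\le1/(2D+1)$, set
$$\kappa=\frac1{2\alpha+1}-\rho,\qquad \Gamma_\rho=c(\mathcal G)^2(2\kappa)^{2\alpha/(2\alpha+1)}.$$

**Theorem 1.**

(i) *If $\sup_{f\in\mathcal P}E(\hat f(x_0)-f(x_0))^2\le n^{\rho-1+o(1)}$, then $\liminf_n\mathcal R_n(\hat f,x_0)\ge\Gamma_\rho$ for every local class.*

(ii) *Suppose that $\mathbb P(\hat f\equiv0)\to1$ when $f\equiv0$. If $\alpha\le1$ or $\alpha$ is not an integer, then for the classes $\Lambda^\alpha(M,x_0,\delta)$,*
$$\liminf_n\sup_{x_0\in[\delta,1-\delta]}\mathcal R_n(\hat f,x_0)\ge\Gamma_0.$$

Part (i) is a bound of the Lepski–Spokoiny type. Since $\mathcal P\subset\Lambda^D(M,x_0,\delta)$, it applies with $\rho=1/(2D+1)$ to every estimator that attains the adaptive local rate for all $\alpha\le D$. Part (ii) shows that the denoising property raises the bound to $\Gamma_0$. Both bounds will be attained.

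### 3.2 Price in Global Risk

Local adaptivity cannot be imposed on an arbitrary estimator entirely without cost. Let $\Lambda^s(M)$ be the usual Hölder ball on the unit interval.

**Theorem 2.** *Let $s\in(0,D)$ be a noninteger with integer part $k$, and let $M,C_0>0$. There are $c>0$ and functions $f_n\in\Lambda^s(M)$ such that, for large $n$, every estimator satisfying*
$$\sup_{f\in\Lambda^\alpha(M,x_0,1/4)}E(\hat f(x_0)-f(x_0))^2\le C_0\Big(\frac{\log n}n\Big)^{\frac{2\alpha}{2\alpha+1}}\quad\text{for all }\alpha\in[s,D],\ x_0\in[\tfrac14,\tfrac34]\tag{3}$$
*has*
$$E_{f_n}\|\hat f-f_n\|_2^2\ge c\,n^{-2s/(2s+1)}(\log n)^{-s/(s-k)}.$$

The pilot $\tilde f\equiv f_n$ has risk zero at $f_n$. Any modification of it that satisfies (3) therefore loses at least this much. For $s<1$ the loss is at least of the order of the minimax rate divided by $\log n$.

## 4 Block Tests and the Choice of Block Size and Threshold

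Fix $\rho\in[0,1/(2D+1)]$. Throughout, $n$ is large. Put
$$\ell=\log_2\log n,\quad T=\lceil\ell^2\rceil,\quad G=2^T,\quad b=(\log n)^{1/4},\quad j_0=\lceil\rho J\rceil,\quad j_1=J-T,$$
$$r_j=\big\lceil\sqrt\ell+(1-j/J)\ell/4\big\rceil,\qquad L_j=2^{r_j},\qquad l_j=j+r_j.$$
The block length $L_j=(\log n)^{(1-j/J)/4+o(1)}$ decreases with the level, but exceeds every fixed power of $T$. The number $G=n^{o(1)}$ exceeds every fixed power of $\log n$.

Let $I\in\mathcal D_j$ with $j_0\le j\le j_1$. Its *block* $\mathcal B(I)$ consists of the $L_j$ intervals $K\in\mathcal D_{l_j}$ contained in $I$. Define
$$S_I(u)^2=\sum_{K\in\mathcal B(I)}X_K(u)^2,\qquad U_I(u)=\sigma^{-1}\|\Pi_{l_j+1}u-\Pi_{I^*}u\|_{I^*}.$$
Divide $\mathcal D_j$ into *groups* of $G$ consecutive intervals, with a single group if $2^j<G$. We call $I$

- *strong* if $U_I(y)>t_j$, where $t_j=\sqrt{2(j-j_0)\log2}+b$;
- *marked* if $S_I(y)^2>DL_j+L_j^{3/4}$ or $\max_{K\in\mathcal B(I)}X_K(y)>T$;
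- *confirmed* if it is marked and its group contains more than $\log n$ marked intervals;
- *active* if it is strong or confirmed.

The first test finds an isolated feature of any shape, and its threshold determines the local constant. Marking finds the much weaker signals that matter globally. False marks are too frequent for local adaptation, which is why confirmation is required.

Call $I$ *quiet* if $U_I(f)\le1$, and *clear* if every interval in its group is quiet. Put $\pi_n=e^{-T^2/3}$.

**Proposition 1.** *For large $n$, all $f$ and all $I\in\mathcal D_j$ with $j_0\le j\le j_1$:*

(i) *if $I$ is quiet, then $\mathbb P(I\text{ active})\le2\pi_n$;*

(ii) *if $I$ is clear, then $\mathbb P(I\text{ active})\le2\pi_n2^{j_0-j}$.*

## 5 The BlockBand Estimator and Its Optimality

### 5.1 The Estimator

The pilot $\tilde f$ is any jointly measurable random function. It may depend on the same data in any way. The estimator is computed in three steps.

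1. Let $\hat\jmath=\hat\jmath(x)$ be the largest $j$ for which $I_j(x)$ is active. If there is none, let $\hat\jmath=j_0$.

2. With $r=r_{\hat\jmath}$, define the center and half-width
$$\bar f(x)=\frac1r\sum_{l=\hat\jmath+r+1}^{\hat\jmath+2r}\Pi_ly(x),\qquad w(x)=T\sigma2^{\hat\jmath/2}L_{\hat\jmath}.\tag{4}$$

3. Let $\hat f(x)$ be the point of $[\bar f(x)-w(x),\bar f(x)+w(x)]$ nearest to $\tilde f(x)$. As an exception, put $\hat f(x)=0$ if $\hat\jmath(x)=0$ and this interval contains $0$.

The average in (4) is there for the exact constant. A single projection might cut through a least favorable feature at its own scale, and averaging gives those few levels negligible weight.

The band can be computed at the design points in $O(n)$ operations. One pass through the data yields the polynomial moments on all dyadic intervals. The tests and the piecewise polynomial $\bar f$ then take $o(n)$ operations, because $2^{j_1}=n/G$.

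### 5.2 The Function Classes $\mathcal A$

**Definition 2.** For $0<s\le D$, $2/(2s+1)<p\le2$ and $M>0$, let $\mathcal A(s,p,M)$ be the set of Borel functions $f$ such that, for every $j\ge M$,
$$\max_{I\in\mathcal D_j}\omega_I(f)\le M,\qquad 2^{-j}\sum_{I\in\mathcal D_j}\omega_I(f)^p\le M^p2^{-jsp}.$$

By Taylor's formula, Hölder balls of order $s\le D$ and Sobolev balls of integer order $s\le D$ lie in classes $\mathcal A(s,2,M)$.

A ball of $B^s_{p,q}$ with $1/p<s<D$ lies in a class $\mathcal A(s,p\wedge2,M)$. Indeed, the errors $E_K$ of best $L_p(K^*)$ approximation by $\mathcal P$ have $\ell_p(\mathcal D_l)$ norm $O(2^{-ls})$ (see DeVore and Popov (1988)). Telescoping gives $\omega_I\le C\sum_{l\ge j}2^{l/p}\max\{E_K:K\in\mathcal D_l,\ K\subset I^*\}$. So the $\omega_I$ have $\ell_p(\mathcal D_j)$ norm $O(2^{-j(s-1/p)})$. For $p>2$, apply Hölder's inequality.

Cai (1999a) uses the classes $\mathcal H(\alpha_1,\alpha,\gamma,M_1,M_2,M_3,D,\nu)$ of Hall, Kerkyacharian and Picard, where $0\le\alpha_1<\alpha\le D$ and $\gamma<(1+2\alpha_1)/(1+2\alpha)$. From a fixed level on, their members are within $M_22^{-j\alpha}$ of $\mathcal P$ on each interval $[2^{-j}k,2^{-j}(k+\nu)]$. At most $M_32^{j\gamma}$ values of $k$ are exempt, and for these the bound is $M_12^{-j\alpha_1}$. If $\nu\ge3$, then
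$$2^{-j}\sum_{I\in\mathcal D_j}\omega_I^p\le C2^{-j\alpha p}+C2^{-j(1-\gamma+\alpha_1p)}.$$
Cai's condition on $\nu$ gives $\nu\ge3$ except for the Haar wavelet. There $D=1$ and $\nu\ge1$, and the same bound follows by adding oscillations over adjacent closed intervals.

The condition on $\gamma$ says that $1-\gamma+\alpha_1p>\alpha p$ at $p=2/(2\alpha+1)$. Hence $\mathcal H\subset\mathcal A(\alpha,p,M)$ for a slightly larger $p$ and some $M$.

### 5.3 Global Adaptivity

Let $\mu$ be either Lebesgue measure or the uniform distribution on the design points.

**Theorem 3.** *For each $f$ there is a random function $e$, not depending on the pilot, such that*
$$|\hat f(x)-f(x)|\le\max\{|\tilde f(x)-f(x)|,\ e(x)\}\quad\text{for all }x.\tag{5}$$
*For every class $\mathcal A(s,p,M)$ there are $\eta=\eta(s,p)>0$ and $C$ such that, for large $n$,*
$$\sup_{f\in\mathcal A(s,p,M)}E\int e^2\,d\mu\le Cn^{-2s/(2s+1)}(\log n)^{-\eta}.\tag{6}$$
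*Consequently, for every pilot and every $f\in\mathcal A(s,p,M)$,*
$$E\int(\hat f-f)^2d\mu\le E\int(\tilde f-f)^2d\mu+Cn^{-2s/(2s+1)}(\log n)^{-\eta}.\tag{7}$$

The leading constant in (7) is one, and no sample splitting is involved.

### 5.4 Local Adaptivity

**Theorem 4.** *For every local class of order $\alpha\in(0,D]$, uniformly over all pilots,*
$$\limsup_n\sup_{x_0\in[\delta,1-\delta]}\mathcal R_n(\hat f,x_0)\le\Gamma_\rho.$$
*For the classes $\Lambda^\alpha(M,x_0,\delta)$, the supremum is also bounded for large $n$, uniformly over $\alpha$ in compact subsets of $(0,D]$.*

By Theorem 1, the choice $\rho=1/(2D+1)$ gives the best constant among estimators that attain the adaptive rate for all $\alpha\le D$. The second assertion shows that BlockBand satisfies (3). So for Hölder balls of noninteger order, Theorems 2 and 3 place the worst-case global cost of local adaptivity, relative to the minimax rate, between two negative powers of $\log n$.

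### 5.5 Denoising Property

**Theorem 5.** *For every pilot and large $n$,*
$$\sup_{f\in\mathcal P}\ \sup_xE(\hat f(x)-f(x))^2\le n^{\rho-1}\log n.$$
*If $\rho=0$ and $f\equiv0$, then $\mathbb P(\hat f\equiv0)\to1$.*

Thus Theorem 1(i) applies to BlockBand, and $\mathcal R_n(\hat f,x_0)\to\Gamma_\rho$. For $\alpha<D$ as in Theorem 1(ii), requiring the denoising property multiplies the best local risk, taken at the worst interior point, by exactly
$$\frac{\Gamma_0}{\Gamma_{1/(2D+1)}}=\Big(\frac{2D+1}{2(D-\alpha)}\Big)^{2\alpha/(2\alpha+1)}.$$

## 6 Examples and Comparison with BlockShrink

Theorems 3 and 4 have the following immediate consequence.

**Corollary 1.** *Consider any family of function classes, each contained in some $\mathcal A(s,p,M)$ and having global minimax risk of order $n^{-2s/(2s+1)}$. Suppose that on each class the maximum risk of the pilot is $1+o(1)$ times the minimax risk. Then the same is true of BlockBand, which also attains the constant $\Gamma_\rho$ on every local class of order at most $D$.*

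For a single class such a pilot always exists. Hence on any one Hölder, Sobolev, Besov or $\mathcal H$ class of Section 5.2, exact global minimaxity is compatible with exact local adaptation. Explicit pilots for Sobolev balls are the spline estimator of Nussbaum (1985) and its adaptive version in Golubev and Nussbaum (1992).

For $\alpha\le1$ the local constant is explicit. By symmetrization, $Q$ in (2) may be taken to be a constant $a>0$. The smallest squared distance from $a$ to $\mathcal G_\alpha$ is
$$\int(a-|u|^\alpha)_+^2\,du=\frac{4\alpha^2a^{2+1/\alpha}}{(\alpha+1)(2\alpha+1)}.$$
Therefore $\Gamma_0=\{(\alpha+1)/(2\alpha^2)\}^{2\alpha/(2\alpha+1)}$.

BlockShrink does not attain this constant. Take $f=(a_n-M|x-x_0|^\alpha)_+$ with $\|f\|^2=\lambda\sigma^2\log n$, where $\lambda<\lambda_*-1$. The noncentrality of each block is at most $\lambda\log n$, so by Chernoff's bound it is kept with probability $O(n^{-c})$. Only $O(\log n)$ blocks affect $x_0$, and the coarse terms contribute $o_P(\psi_n)$. The error is therefore $a_n(1+o_P(1))$. Letting $\lambda\uparrow\lambda_*-1$, the normalized maximum risk of BlockShrink is asymptotically at least
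$$\{(\lambda_*-1)(2\alpha+1)/2\}^{2\alpha/(2\alpha+1)}\,\Gamma_0.$$
For $\alpha=1$ this exceeds $3\Gamma_0$. Clipping BlockShrink with $\rho=0$ reduces it to $\Gamma_0$, while keeping the rate on $\mathcal H$ and the denoising property.

## 7 Concluding Remarks

For keep-or-discard rules, global and local adaptivity place conflicting demands on the block length. For estimators in general, our results show that on the classes considered there is no conflict at first order, even in the constants. For some pilots a cost remains, smaller than the minimax risk by a power of $\log n$. We have not determined the best such power.

The tuning parameters were chosen to make the proofs simple and are meaningful only for very large $n$. We make no claim about finite samples. By (5) and Jensen's inequality, (7) has an analogue for $L_q$ losses with $q\le2$. Stronger norms and an unknown noise level are not treated.

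## 8 Proofs

### 8.1 Preparatory Results

We prove Proposition 1 and Theorems 3, 4 and 5 first, and the lower bounds last. The letters $C,c$ denote positive constants that may depend on $D$, $\epsilon$ and the class, but not on $n$, $f$, $x$ or the pilot. All levels used are at most $j_1+2r_0$, so every interval used contains at least $D$ design points.

An orthogonal projection of $\xi$ of rank $d$ has norm distributed as $\sigma\chi_d$, and
$$\mathbb P(\chi_d>\sqrt d+u)\le e^{-u^2/2},\qquad u\ge0.\tag{8}$$
If $v=\|f_1-f_0\|/\sigma$, the Neyman–Pearson lemma gives, for every event $A$,
$$\mathbb P_{f_1}(A)\le\Phi\big(\Phi^{-1}(\mathbb P_{f_0}(A))+v\big).\tag{9}$$

**Lemma 1.** *Let $I\in\mathcal D_j$.*

(i) *For $P\in\mathcal P$, $\sup_I|P|\le C|I|^{-1/2}\|P\|_I$. Hence*
$$\sup_I|f-\Pi_If|\le C\inf_{P\in\mathcal P}\sup_I|f-P|,\qquad \sup_I|\Delta_If|\le C\sigma|I|^{-1/2}X_I(f).$$

(ii) *$\sigma U_I$ is the norm of an orthogonal projection of rank at most $6DL_j$, and*
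$$\max\{X_I(f),S_I(f)\}\le U_I(f)\le\sigma^{-1}(3|I|)^{1/2}\omega_I(f).$$

(iii) *If $K\subset I$ is dyadic of level at most $l_j+1$, then $\sup_K|\Pi_Kf-\Pi_{I^*}f|\le C\sigma|K|^{-1/2}U_I(f)$.*

*Proof.* Rescale $I$ to $(0,1]$. The normalized Gram matrices of $1,x,\dots,x^{D-1}$ on $m\ge D$ equispaced points are positive definite and have a positive definite limit. This gives the first inequality in (i), and the others follow because projections are contractions.

The projection in (ii) is onto the orthogonal complement of $\mathcal P$ in the piecewise polynomials of level $l_j+1$ on $I^*$. It annihilates $\mathcal P$, and its range contains those of $\Delta_I$ and of $\Delta_K$, $K\in\mathcal B(I)$.

For (iii), apply (i) to $\Pi_Kf-\Pi_{I^*}f=\Pi_K(\Pi_{l_j+1}f-\Pi_{I^*}f)$. ∎

Let $B(x)$ be the average of $\Pi_lf(x)-f(x)$ over the levels $l$ in (4), and put
$$Z(x)=\max_{l\le j_1+2r_0}\sigma^{-1}2^{-l/2}|\Pi_l\xi(x)|.$$
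Then
$$|\bar f(x)-f(x)-B(x)|\le\sigma2^{\hat\jmath/2}L_{\hat\jmath}Z(x).\tag{10}$$
By Lemma 1(i) and (8), $\mathbb P(Z(x)>u)\le CJe^{-cu^2}$. Hence, uniformly in $x$ and over all events $A$,
$$EZ^2\le CT^2,\qquad E(Z-T)_+^2\le e^{-cT^2},\qquad E(Z+T)^21_A\le(\log n)^2\,\mathbb P(A)+n^{-2}.\tag{11}$$

### 8.2 Proof of Proposition 1

Let $I$ be quiet. Since $1+\sqrt{6DL_j}\le b/2$, inequality (8) gives
$$\mathbb P(I\text{ strong})\le\exp\Big\{-\tfrac12\big(\sqrt{2(j-j_0)\log2}+b/2\big)^2\Big\}\le2^{j_0-j}e^{-b^2/8}\le2^{j_0-j}\pi_n.$$
Also $S_I(f)\le1$ and $(DL_j+L_j^{3/4})^{1/2}-(DL_j)^{1/2}\ge cL_j^{1/4}\ge T+1$. Therefore
$$\mathbb P(I\text{ marked})\le e^{-T^2/2}+L_je^{-(T-1-\sqrt D)^2/2}\le\pi_n.$$
This proves (i).

Marks at one level depend on disjoint sets of observations. So if $I$ is clear,
$$\mathbb P(I\text{ confirmed})\le(G\pi_n)^{\log n}\le n^{-2}\le2^{j_0-j}\pi_n,$$
which proves (ii). ∎

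### 8.3 Proof of Theorem 3

Let $d(x)$ be the distance from $f(x)$ to the band, and put $e(x)=d(x)+2w(x)1\{\hat\jmath(x)=0\}$.

If $f(x)$ is in the band, clipping does not increase the error. If it is outside, the clipped value either lies between $f(x)$ and $\tilde f(x)$ or is the endpoint nearest to $f(x)$. In the exceptional case of step 3, the error is at most $d+2w$. This proves (5), and (7) will follow from (6). By (10),
$$e\le|B|+\sigma L_02^{\hat\jmath/2}(Z-T)_++2T\sigma L_0.\tag{12}$$
The last term is negligible.

Put $N=n^{1/(2s+1)}$ and $a=p(s+1/2)-1>0$. Then $\sigma^2N\asymp n^{-2s/(2s+1)}$, $\sigma^{-p}\asymp N^{1+a}$ and $2^{j_0}\le2N$. For $l\ge M$, Definition 2 gives
$$\sum_{K\in\mathcal D_l}\big(\sigma^{-1}|K|^{1/2}\omega_K\big)^p\le CN(2^l/N)^{-a}.\tag{13}$$

**The stochastic term.** By Lemma 1(ii) and (13), level $j\ge M$ has at most $C\min\{2^j,N(2^j/N)^{-a}\}$ intervals that are not quiet. Over all levels there are at most $CN$ of them. So at most $CGN$ intervals are not clear.

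We have $2^{\hat\jmath(x)}\le2^{j_0}+\sum_j2^j1\{I_j(x)\text{ active}\}$, and $\mu(I)=2^{-j}$ for $I\in\mathcal D_j$. For the first term and for intervals that are not clear, use the second bound in (11). For clear intervals, use the third bound and Proposition 1(ii). This gives
$$E\int2^{\hat\jmath}(Z-T)_+^2\,d\mu\le CGNe^{-cT^2}+\sum_j\big\{2(\log n)^2\pi_n2^{j_0}+2^jn^{-2}\big\}\le Ne^{-c'T^2}.$$
The contribution of the second term of (12) is thus smaller than $\sigma^2N$ by every power of $\log n$.

**Reduction of the bias.** Put $l^*=l_{j_1}+1$. The increments of $j\mapsto l_j$ are $0$ or $1$, and no value is taken more than twice. So each level $l$ with $l_{\hat\jmath}<l<l^*$ equals $l_j$ for some $j\in(\hat\jmath,j_1]$, and $I_j(x)$ is inactive for this $j$.

For a level $l<l^*$ in (4), write $\Pi_{l^*}f-\Pi_lf$ as a sum of details. At levels $l\ge l^*$, use Lemma 1(i). We obtain
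$$|B(x)|\le C\omega_{I_{l^*}(x)}+\sum_{j_0<j\le j_1}1\{I_j(x)\text{ inactive}\}\,|\Delta_{I_{l_j}(x)}f(x)|.$$
Minkowski's inequality, Lemma 1(i) and the bound $\omega_I^2\le M^{2-p}\omega_I^p$ now yield
$$\Big(E\int B^2d\mu\Big)^{1/2}\le C2^{-l^*sp/2}+C\sigma\sum_jH_j^{1/2},\qquad H_j=\sum_{I\in\mathcal D_j}S_I(f)^2\,\mathbb P(I\text{ inactive}).\tag{14}$$
Since $2^{l^*}\ge n/G$ and $sp>2s/(2s+1)$, the first term is smaller than $\sigma N^{1/2}$ by a power of $n$.

Put $u_j=2^{l_j}/N$. By (13) and Lemma 1(ii),
$$\sum_{K\in\mathcal D_{l_j}}X_K(f)^p\le CNu_j^{-a}.$$
An inactive interval is either unmarked, or marked but neither confirmed nor strong. We treat the two cases in turn.

**Unmarked intervals.** Let $\lambda=S_I(f)^2$. The variable $S_I(y)^2$ has mean $DL_j+\lambda$ and variance $2DL_j+4\lambda$. Using Chebyshev's inequality when $\lambda>2L_j^{3/4}$, we get
$$\lambda\,\mathbb P(I\text{ unmarked})\le CL_j^{3/4}.$$
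Next, if $X_K(f)>2T$, then $\mathbb P(X_K(y)\le T)\le\mathbb P(\chi_D\ge X_K(f)/2)\le4D/X_K(f)^2$. So for every $K\in\mathcal B(I)$,
$$X_K(f)^2\,\mathbb P(I\text{ unmarked})\le CT^2X_K(f)^p.$$
The contribution of unmarked intervals to $H_j$ is therefore at most
$$CN\min\{L_j^{-1/4}u_j,\ T^2u_j^{-a}\}.\tag{15}$$

**Marked inactive intervals.** Suppose that $S_I(f)>\log n$. If $I$ is not strong, then $U_I(\xi)\ge S_I(f)-t_j$, which has probability at most $\exp\{-S_I(f)^2/8\}$ by (8). Such intervals contribute at most $1$ to $H_j$ in total.

Every other interval satisfies $S_I(f)^2\le(\log n)^2\min\{1,\sum_{K\in\mathcal B(I)}X_K(f)^p\}$. By definition, at most $(1+2^j/G)\log n$ intervals of level $j$ are marked but not confirmed. The contribution of this case to $H_j$ is thus at most
$$2(\log n)^3+CN(\log n)^3\min\{u_j/G,\ u_j^{-a}\}.\tag{16}$$

**Summation.** For $A_1,A_2>0$, summing two geometric series gives
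$$\Big(\sum_j\min\{A_1u_j,A_2u_j^{-a}\}^{1/2}\Big)^2\le C(A_1^aA_2)^{1/(1+a)}.$$
Since $G$ exceeds every power of $\log n$, the terms (16) are negligible in (14).

If $j/J>(s+1)/(2s+1)$, then $u_j\ge n^{s/(2s+1)}$, and (15) is smaller than $N$ by a power of $n$. For the remaining levels, $L_j^{-1/4}\le(\log n)^{-s/(16(2s+1))}$. As $T=(\log n)^{o(1)}$, we obtain (6) with
$$\eta=\frac{as}{17(1+a)(2s+1)}.\qquad∎$$

### 8.4 Proof of Theorem 4

Write $f(x)=P_0(x)+Mg(x-x_0)$ near $x_0$, and put $I_j=I_j(x_0)$. Since $\hat f(x_0)$ lies in the band, (10) gives
$$|\hat f(x_0)-f(x_0)|\le|B(x_0)|+W,\qquad W=\sigma2^{\hat\jmath/2}L_{\hat\jmath}\,(Z(x_0)+T).\tag{17}$$
The right side does not involve the pilot.

**Step 1: $EW^2=o(\psi_n^2)$.** Let $j_*$ be the smallest integer with $2^{j_*}\ge C_*n^{1/(2\alpha+1)}$, where $C_*\ge2$ is a large constant. Then $j_0\le j_*\le j_1$.

Suppose that $j\ge j_*$, that $I\in\mathcal D_j$, and that $I^*$ lies within distance $m2^{-j}$ of $x_0$, where $m\le2G$. For large $n$ this distance is less than $\delta$. By (G1) and Lemma 1(ii),
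$$U_I(f)\le CC_*^{-1/2}m^\alpha2^{-(j-j_*)(\alpha+1/2)}.$$
For $C_*$ large, it follows that $I_j$ is quiet for all $j\ge j_*$, and clear when $2^{j-j_*}\ge G$. Proposition 1 then gives
$$2^j\,\mathbb P(I_j\text{ active})\le2G\pi_n2^{j_*},\qquad j>j_*.$$
For $j\le j_*$ we have $2^jL_j^2\le4\cdot2^{j_*}L_{j_*}^2$. Hence, by (11),
$$\begin{aligned}EW^2&\le C\sigma^22^{j_*}L_{j_*}^2T^2+\sigma^2L_0^2\sum_{j_*<j\le j_1}\big\{2(\log n)^2G\pi_n2^{j_*}+2^jn^{-2}\big\}\\&\le n^{-\frac{2\alpha}{2\alpha+1}}(\log n)^{\frac{\alpha}{2\alpha+1}+o(1)}=o(\psi_n^2).\end{aligned}$$

**Step 2: a deterministic bound.** Define $h$ by $Mh^{\alpha+1/2}=\sigma\sqrt{\log n}$, so that $\psi_n=Mh^\alpha$. Let $j_\alpha$ satisfy $2^{-j_\alpha}\le h<2^{1-j_\alpha}$. Choose integers $R=R_n\to\infty$ with $2^{RD}=o(\sqrt\ell)$, and put
$$j'=j_\alpha-R,\qquad I=I_{j'},\qquad P=\Pi_{I^*}f,\qquad v_n=U_I(f)/\sqrt{\log n}.$$
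For large $n$ we have $j'\le j_1$ and $I^*\subset(x_0-\delta,x_0+\delta)$.

On $K=I_{j_\alpha}$, Lemma 1(i) gives $|\Pi_Kf-P_0|\le C\psi_n$. Together with Lemma 1(iii), this gives
$$|f(x_0)-P(x_0)|\le\sup_K|P-P_0|\le C\psi_n(1+v_n).\tag{18}$$

We claim that for $v>0$, along any sequence of points $x_0$ and functions $f\in\mathcal F(x_0)$ with $\limsup v_n\le v$,
$$\limsup\psi_n^{-1}|f(x_0)-P(x_0)|\le c(\mathcal G)\,v^{2\alpha/(2\alpha+1)}.\tag{19}$$

Put $g_n(u)=h^{-\alpha}g(hu)\in\mathcal G$ and $Q_n(u)=(P-P_0)(x_0+hu)/\psi_n$. Then $(f-P)(x_0+hu)=\psi_n(g_n-Q_n)(u)$ for $|hu|<\delta$. By (18), the coefficients of $Q_n$ are bounded. The points $u_i=(x_i-x_0)/h$ have mesh $1/(nh)\to0$. Start from a subsequence realizing the upper limit in (19). Pass to a further one along which $Q_n\to Q$ and $g_n$ converges to some $g_\infty\in\mathcal G$ in the sense of (G3).

Let $\zeta$ be continuous with compact support. Let $\zeta_n$ be constant on each interval of level $l_{j'}+1$, and equal to $\zeta((x-x_0)/h)$ at its right endpoint. These intervals have length $o(h)$, and $I^*$ contains all points within $2^{R-1}h$ of $x_0$. So $\zeta_n$ is eventually supported in $I^*$, and $\|\zeta_n\|=h^{1/2}(\|\zeta\|_2+o(1))$. Since $\zeta_n$ is in the range of $\Pi_{l_{j'}+1}$,
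$$\Big|n^{-1}\sum_i(f-P)(x_i)\zeta_n(x_i)\Big|\le\sigma U_I(f)\,\|\zeta_n\|.$$
Divide by $\psi_nh=\sigma\sqrt{h\log n}$ and pass to the limit. The result is $|\int(g_\infty-Q)\zeta|\le v\|\zeta\|_2$ for every $\zeta$. Thus $\|g_\infty-Q\|_{L_2(\mathbb R)}\le v$. As $f(x_0)-P(x_0)=-\psi_nQ_n(0)$, the claim follows from (2) and scaling.

**Step 3: the bias.** For $l\ge j'$, Lemma 1(i) gives $|\Pi_lf(x_0)-f(x_0)|\le C\psi_n2^{(j_\alpha-l)\alpha}$. The sum of these bounds is at most $C\psi_n2^{RD}$. Each level in (4) has weight at most $\ell^{-1/2}$. So the levels $l\ge j'$ contribute $o(\psi_n)$ to $B(x_0)$.

If $\kappa=0$, then $j'<j_0$, no other levels occur, and the first assertion is proved. Assume that $\kappa>0$, and put $V=\max_{j_0\le j\le j_1}U_{I_j}(\xi)$. By (8), $\mathbb P(V>b+u)\le Je^{-(b/2+u)^2/2}$, and so
$$E(1+V)^21\{V>b\}\to0.\tag{20}$$

Suppose that a level $l<j'$ occurs in (4). Then $\hat\jmath<l$, so none of $I_l,\dots,I_{j'}$ is strong. Hence $U_{I_j}(f)\le t_{j'}+V$ for $l\le j\le j'$. By Lemma 1,
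$$\begin{aligned}|\Pi_lf(x_0)-P(x_0)|&\le\sum_{j=l}^{j'-1}|\Delta_{I_j}f(x_0)|+|\Pi_If(x_0)-P(x_0)|\\&\le C\sigma2^{j'/2}(t_{j'}+V)\le C2^{-R/2}\psi_n\big(1+V/\sqrt{\log n}\big).\end{aligned}\tag{21}$$

If $V\le b$, then $v_n\le(t_{j'}+b)/\sqrt{\log n}=\sqrt{2\kappa}+o(1)$. In this case (19) and (21) give $|\Pi_lf(x_0)-f(x_0)|\le(\Gamma_\rho^{1/2}+o(1))\psi_n$. The $o(1)$ is uniform in $f$ and $x_0$, because (19) holds along every sequence. If $V>b$, then (18) and (21) give the bound $C\psi_n(1+V)$.

Averaging over $l$ and using (20), we find $EB(x_0)^2\le(\Gamma_\rho+o(1))\psi_n^2$. With (17) and Step 1, this proves the first assertion.

For the second assertion, use (18) in place of (19). For the classes $\Lambda^\alpha$, condition (G1) holds with $C=1$, and all the remaining bounds are uniform over $\alpha$ in a compact subset of $(0,D]$. ∎

### 8.5 Proof of Theorem 5

If $f\in\mathcal P$, then $B=0$ and every interval is clear. By (17), (11) and Proposition 1(ii), the risk at any point is at most
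$$C\sigma^22^{j_0}L_0^2T^2=n^{\rho-1}(\log n)^{1/2+o(1)}.$$

Now let $\rho=0$ and $f\equiv0$. Some interval is active with probability at most $2J\pi_n\to0$. If none is, then $\hat\jmath\equiv0$ and $w\equiv T\sigma L_0$. By Lemma 1(i), $\sup|\bar f|$ is then at most $C\sigma L_0$ times the maximum of at most $2L_0^2$ variables distributed as $\chi_D$. By (8), the probability that this bound exceeds $T\sigma L_0$ tends to zero. Outside these two events, step 3 gives $\hat f\equiv0$. ∎

### 8.6 Proof of Theorem 1

The alternatives below have the form $P_0+Mg(\cdot-x_0)$ on the whole interval. If $\mathcal G=\mathcal G_\alpha$ and $k=0$, they belong to $\Lambda^\alpha(M,x_0,\delta)$. If $k\ge1$, they are uniform limits of members of that class: approximate $g^{(k)}$ in $L_1[-1,1]$ by continuous functions obeying the same bound. By Fatou's lemma, the lower bounds therefore hold for $\Lambda^\alpha$ as well.

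(i) We may assume that $\Gamma_\rho>0$. Fix $\theta\in(0,1)$ and a pair $(g,Q)$ as in (2) with $Q(0)\ne0$. Define $h_0$ by $M^2h_0^{2\alpha+1}=2\kappa(1-\theta)\sigma^2\log n$. Put $F=(g-Q)^2$ and $d_i=x_i-x_0$.

We first find $h\in[(1-\theta)h_0,h_0]$ such that
$$n^{-1}\sum_iF(d_i/h)\le(1+o(1))h_0.\tag{22}$$
Let $\beta=(nh_0)^{-1/2}\to0$. The terms with $|d_i|\le\beta h$ contribute $O(\beta h_0+1/n)=o(h_0)$. Average the other terms over $h$, substituting $u=d_i/h$. For a given $u$, at most $n\theta h_0|u|+1$ indices have $d_i/u\in[(1-\theta)h_0,h_0]$. So the average is at most
$$\frac1{\theta n}\int_{|u|>\beta}F(u)\,\frac{n\theta h_0|u|+1}{|u|}\,du\le h_0(1+\beta/\theta),$$
and (22) holds for some $h$.

Take $f_0(x)=Mh^\alpha Q((x-x_0)/h)\in\mathcal P$ and $f_1(x)=Mh^\alpha g((x-x_0)/h)$. Their values at $x_0$ differ by $d=Mh^\alpha|Q(0)|$. By (22),
$$\|f_1-f_0\|^2/\sigma^2\le2\kappa(1-\theta+o(1))\log n.$$
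Let $A=\{|\hat f(x_0)-f_0(x_0)|>\theta d\}$. The hypothesis and Markov's inequality give $\mathbb P_{f_0}(A)\le n^{-\kappa+o(1)}$. By (9), $\mathbb P_{f_1}(A)\to0$. The risk at $f_1$ is thus at least $(1-o(1))(1-\theta)^2d^2$. Let $\theta\to0$ and take the supremum over $(g,Q)$.

(ii) We need a continuous, compactly supported function $\varphi$ with $\|\varphi\|_2\le1$ and $|\varphi(0)|$ arbitrarily close to $c(\mathcal G_\alpha)$. It must differ from a member of $\mathcal G_\alpha$ by a polynomial of degree at most $k$. For $\alpha\le1$, take $\varphi(u)=(c(\mathcal G_\alpha)-|u|^\alpha)_+$.

For noninteger $\alpha>1$, take $(g,Q)$ as in (2), so that $\deg Q\le k$, and put $q=g-Q$. Let $0\le\chi\le1$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $q_t=q\,\chi(\cdot/t)$.

As $t\to\infty$, the functions $t^{-\alpha}q(t\,\cdot)$ tend to zero in $L_2$ and have bounded $k$th derivatives on $[-2,2]$. Their derivatives of lower order therefore tend to zero uniformly there. Now $q_t+Q=g$ on $[-t,t]$, and elsewhere Leibniz's rule gives
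$$|(q_t+Q)^{(k)}(u)|\le|u|^{\alpha-k}+o(t^{\alpha-k})\quad\text{a.e.}$$
So $\varphi=q_t/(1+o(1))$ has the required properties for large $t$.

Fix $\theta\in(0,1)$ and define $h$ by $M^2h^{2\alpha+1}=2(1-\theta)\sigma^2\log n/(2\alpha+1)$. Choose $m\asymp1/h$ design points $a_i\in[\delta,1-\delta]$ such that the functions $f_i=Mh^\alpha\varphi((\cdot-a_i)/h)$ have disjoint supports. For large $n$, their common value of $v^2=\|f_i\|^2/\sigma^2$ is at most $(2-\theta)\log m$.

We finish with a standard mixture argument (compare Dümbgen and Spokoiny (2001)). Under $f\equiv0$, the likelihood ratios $Y_i=d\mathbb P_{f_i}/d\mathbb P_0$ are independent with mean one. For independent centered variables and $1\le p\le2$, the $p$th absolute moment of the sum is at most twice the sum of the $p$th absolute moments (von Bahr and Esseen (1965)). Hence, for small $\beta>0$,
$$E_0\Big|m^{-1}\sum_iY_i-1\Big|^{1+\beta}\le Cm^{-\beta}e^{\beta(1+\beta)v^2/2}\to0.$$
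It follows that $\max_i\mathbb P_{f_i}(\hat f\equiv0)\to1$. For the maximizing $i$, the risk at $a_i$ is at least $(1-o(1))M^2h^{2\alpha}\varphi(0)^2$. Let $\theta\to0$ and $|\varphi(0)|\to c(\mathcal G_\alpha)$. ∎

### 8.7 Proof of Theorem 2

Let $0\le\varphi\le1$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Put $h=n^{-1/(2s+1)}$ and $m=A(\log n)^{s/(s-k)}$, where $A\ge1$ will be chosen large. Take points $a_i$ spaced $mh$ apart across $[\frac13,\frac23]$, and set
$$f_n(x)=c_1h^s\sum_i\varphi((x-a_i)/h).$$
For small $c_1>0$, independent of $A$, we have $f_n\in\Lambda^s(M)$. Let $f_{n,i}$ be $f_n$ with its $i$th term removed.

Define $\alpha=\alpha_n$ by $(mh)^{\alpha-k}=h^{s-k}$. Then $\alpha>s$ and $\alpha\to s$, so $\alpha<k+1\le D$ for large $n$.

Fix $x_0$ with $|x_0-a_i|\le h/2$. The function $f_{n,i}$ vanishes within distance $mh/2$ of $x_0$. Elsewhere,
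$$|f_{n,i}^{(k)}(x)|\le Cc_1(mh)^{\alpha-k}\le2Cc_1|x-x_0|^{\alpha-k}.$$
Hence $f_{n,i}\in\Lambda^\alpha(M,x_0,1/4)$ if $c_1$ is small enough.

Using $h^{\alpha-s}=m^{-(\alpha-k)}$ and $\alpha(s-k)\le s(\alpha-k)$, we get
$$\Big(\frac{\log n}n\Big)^{\frac{2\alpha}{2\alpha+1}}=h^{2s}\Big\{\frac{(\log n)^\alpha}{m^{\alpha-k}}\Big\}^{\frac2{2\alpha+1}}\le h^{2s}A^{-\frac{2(s-k)}{2D+1}}.$$
By (3) and Markov's inequality, the event $\{|\hat f(x_0)|>c_1h^s/2\}$ has probability at most $4C_0c_1^{-2}A^{-2(s-k)/(2D+1)}$ under $f_{n,i}$.

The distance $\|f_n-f_{n,i}\|/\sigma$ is bounded by a constant that does not depend on $A$. By (9), we can choose $A$ so that the same event has probability at most $1/2$ under $f_n$. Since $f_n(x_0)=c_1h^s$,
$$E_{f_n}(\hat f(x_0)-f_n(x_0))^2\ge c_1^2h^{2s}/8.$$
The points $x_0$ considered form a set of measure at least $c/m$. Integrating over this set completes the proof. ∎

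## References

[1] Alpert, B.K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24**, 246–262.

[2] von Bahr, B. & Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299–303.

[3] Brown, L.D. & Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

[4] Cai, T.T. (1999a). Wavelet regression via block thresholding: adaptivity and the choice of block size and threshold level. Technical Report 99-14, Department of Statistics, Purdue University.

[5] Cai, T.T. (1999b). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* **27**, 898–924.

[6] Cai, T.T. & Low, M.G. (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *Ann. Statist.* **33**, 184–213.

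[7] Cai, T.T., Low, M.G. & Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* **109**, 1054–1070.

[8] Cai, T.T., Low, M.G. & Zhao, L.H. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* **13**, 1–19.

[9] Delyon, B. & Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3**, 215–228.

[10] DeVore, R.A. & Popov, V.A. (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* **305**, 397–414.

[11] Donoho, D.L. & Liu, R.C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19**, 668–701.

[12] Dümbgen, L. & Spokoiny, V.G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124–152.

[13] Efromovich, S.Y. & Pinsker, M.S. (1984). Learning algorithm for nonparametric filtering. *Automat. Remote Control* **45**, 1434–1440.

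[14] Golubev, G.K. & Nussbaum, M. (1992). Adaptive spline estimates for nonparametric regression models. *Theory Probab. Appl.* **37**, 521–529.

[15] Hall, P., Kerkyacharian, G. & Picard, D. (1999). On the minimax optimality of block thresholded wavelet estimators. *Statist. Sinica* **9**, 33–50.

[16] Klemelä, J. & Tsybakov, A.B. (2001). Sharp adaptive estimation of linear functionals. *Ann. Statist.* **29**, 1567–1600.

[17] Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

[18] Lepski, O.V., Mammen, E. & Spokoiny, V.G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25**, 929–947.

[19] Lepski, O.V. & Spokoiny, V.G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* **25**, 2512–2546.

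[20] Low, M.G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25**, 2547–2554.

[21] Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* **13**, 984–997.

[22] Picard, D. & Tribouley, K. (2000). Adaptive confidence interval for pointwise curve estimation. *Ann. Statist.* **28**, 298–335.

[23] Schmidt-Hieber, J. (2013). On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$. arXiv:1303.3118.

[24] Tsybakov, A.B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26**, 2420–2469.

[25] Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* **33**, 54–100.
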